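# Graph Attention Has a Critical Intensity: The Phase Diagram of Deep Graph Attention Networks on Contextual Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing classification guarantees for graph attention on Contextual Stochastic Block Models (CSBMs) concern networks in which attention acts once, or only after the features already separate the classes. We analyze the deep Graph Attention Network (GAT) of Ma et al. (2025) with attention at *every* layer, a case those authors left open. The network has a phase transition at the attention intensity $t^*=\frac12\log(p/q)$, which depends only on the edge probabilities. For fixed $p/q$ and fixed intensity $t>t^*$, about half of the initial errors survive at every depth. Perfect node classification then requires a signal-to-noise ratio (SNR) of about $\sqrt{2\log n}$, as it would without the graph. For $0<t<t^*$, the threshold is $n^{-\alpha}$, where
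$$\alpha=\frac12\Big(1-\frac{\log\tanh t^*}{\log\tanh t}\Big).$$
Above this threshold a suitable depth classifies every node, and below it no depth beats random guessing. We also determine, away from a resonant case, the window of depths between denoising and over-smoothing. The results rest on an entrywise state evolution that remains valid for logarithmically many layers with layer-dependent intensities.

## 1 Introduction

A Graph Convolutional Network (GCN) averages the features in each neighborhood (Kipf & Welling, 2017). A GAT lets the features choose the averaging weights (Veličković et al., 2018). In a deep GAT this creates feedback: errors in the features distort the weights, and the distorted weights produce the next features.

Ma et al. (2025) studied when attention is useful, using the CSBM and a mechanism with one parameter, the *attention intensity* $t$. From a one-layer calculation they concluded that attention helps when *structure noise* dominates and hurts when *feature noise* dominates. They also obtained perfect classification at $\mathrm{SNR}=\omega(\sqrt{\log n}/\sqrt[3]{n})$, using convolution layers followed by one attention layer. That design avoids the feedback, and they named attention at every layer as an open problem. We therefore ask: **When every layer uses attention, for which noise levels, intensities and depths does the network classify all nodes?**

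The answer is governed by a competition between two quantities. Each layer retains a fraction of about $(p-q)/(p+q)=\tanh t^*$ of the class signal. It also retains a fraction of about $\tanh t$ of an *echo* of each node's own initial sign, whether that sign is right or wrong. Errors are corrected when the signal outlasts the echo.

**Main Contributions**

- We describe the feature of every node, for $O(\log n)$ layers with varying intensities, by an explicit two-dimensional recursion (Theorem 1).
- We identify the critical intensity $t^*$. Above it, errors persist at all depths (Theorem 2). Below it, *every* attention mechanism with logits in $[-t,t]$ succeeds at a large constant SNR (Proposition 1).
- We find the SNR threshold below $t^*$, with a converse that holds for all depths simultaneously (Theorem 3).
- We locate the depths at which perfect classification begins and ends (Theorem 4).

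### 1.1 Related Works

The closest works are Ma et al. (2025), whose model and network we adopt, and Fountoulakis et al. (2023), who analyzed one attention layer on the CSBM. Javaloy et al. (2023) compute attention scores from convolved features. Ma et al. (2026) show that tuning the temperature can improve the SNR of one aggregation step. To our knowledge, no classification threshold was known for repeated attention on noisy features.

For linear propagation, Keriven (2022) and Wu et al. (2023a) describe the balance between denoising and over-smoothing. Wang et al. (2024) and Chen et al. (2026) prove exact recovery at logarithmic depth for corrected convolutions. Like them, we expand a product of layers into a low-rank part and powers of a residual, but our residual depends on the features. Baranwal (2026) studies the value of depth at bounded degree. Wu et al. (2023b) prove that a broad class of attention networks eventually over-smooths.

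Our entrywise bounds use the leave-one-out method (Zhong & Boumal, 2018; Abbe et al., 2020). A related interplay of homophily and self-reinforcement appears in the opinion model of Dandekar et al. (2013).

## 2 Preliminaries and Problem Setup

**Notations:** Products, quotients, signs and absolute values of vectors are entrywise, and a scalar added to a vector is added to every entry. We write $\langle f,g\rangle=\frac1n\sum_i f_ig_i$, and $\|\cdot\|$ for the operator norm. The standard Gaussian distribution function is $\Phi$, and "w.h.p." means with probability $1-o(1)$. Constants $C$, and those hidden in $\asymp$ and $\gtrsim$, depend only on the constants in the hypotheses.

### 2.1 Contextual Stochastic Block Model

We use the scalar form of the CSBM of Deshpande et al. (2018). The labels $y_1,\dots,y_n$ are independent uniform signs. Given the labels, distinct nodes are joined independently, with probability $p$ within a class and $q<p$ across classes. The adjacency matrix is $A$.

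The features are $X_i=\mu y_i+\sigma\xi_i$, where $\mu>0$ and the $\xi_i$ are independent standard Gaussians. We write $s=\operatorname{sgn}(X)$. The network commutes with rescaling, so we normalize $\mu^2+\sigma^2=1$.

### 2.2 Multi-layer GAT with Attention at Every Layer

Layer $l$ gives an edge the logit $t_l$ if its endpoints have features of the same sign, and $-t_l$ otherwise. This is the mechanism of Ma et al. (2025), and also the one-dimensional case of cosine attention (Thekumparampil et al., 2018). With $\theta_l=\tanh t_l$, $X^0=X$ and $s^l=\operatorname{sgn}(X^l)$, the softmax update is
$$X_i^{l}=\frac{\sum_j A_{ij}\,(1+\theta_l s_i^{l-1}s_j^{l-1})\,X_j^{l-1}}{\sum_j A_{ij}\,(1+\theta_l s_i^{l-1}s_j^{l-1})}.\tag{1}$$
Isolated nodes keep their features. The *schedule* $(t_l)$ is deterministic and may depend on $n$ and the model parameters. The schedule $t_l\equiv0$ is the GCN.

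### 2.3 Perfect Node Classification

**Definition 1.** The output at depth $l$ is $s^l$. The network achieves *perfect node classification* at depth $L$ if $s^L=y$ w.h.p.

## 3 Main Results

Define
$$\mathrm{SNR}=\frac\mu\sigma,\qquad \lambda=\frac{p-q}{p+q}=\tanh t^*,\qquad d=\frac{n(p+q)}2,\qquad \delta=\sqrt{\frac{\log n}{d}}.$$
In the terminology of Ma et al. (2025), the structure noise is $1/\lambda$ and the feature noise is $1/\mathrm{SNR}$. The following assumption is in force throughout, except that we allow $t_l\equiv0$ when discussing the GCN.

**Assumption 1.** $d=\Omega(\log^2n)$. Moreover, $\lambda$ and all $\theta_l$ lie in $[\tau,1-\eta]$, for a constant $\eta>0$ and some $\tau=\omega(\delta)$.

This covers every fixed $p/q>1$ and every fixed $t>0$. It also allows growing structure noise, almost up to the limit $\lambda\asymp\delta$ for exact recovery from the graph alone.

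Let $\theta=\tanh t\in[\tau,1-\eta]$. We call $t$ *subcritical* if $\theta\le(1-\eta)\lambda$, and *supercritical* if $\lambda\le(1-\eta)\theta$. For fixed parameters these conditions mean $t<t^*$ and $t>t^*$.

### 3.1 How Do Features Evolve under Repeated Attention?

Let $\tilde X^l$ be the *frozen* network, which uses $s$ in place of $s^{l-1}$ in Eqn. 1. It agrees with $X^l$ up to and including the first layer at which a sign changes.

Put $m=\mathbb E|X_i|$ and $\rho=\mathbb E[y_is_i]=2\Phi(\mathrm{SNR})-1$. Define
$$\mathcal T_\theta(a,b)=\frac{\big(\theta(a-\lambda^2\rho b),\ \lambda(b-\theta^2\rho a)\big)}{1-\lambda^2\theta^2\rho^2},$$
$$(U_1,V_1)=\mathcal T_{\theta_1}(m,\mu),\qquad (U_{l+1},V_{l+1})=\mathcal T_{\theta_{l+1}}(U_l+\rho V_l,\ \rho U_l+V_l).\tag{2}$$
To include very weak features, let $\nu=\max\{\mu,\sqrt{\log n/n}\}$ and $\hat V_l=(\nu/\mu)V_l$.

**Theorem 1.** *Let $L=O(\log n)$, and suppose that $\hat V_l\le U_l$ for $1\le l<L$. Then $c=\langle\mathbf 1,\tilde X^L\rangle$ is $O_P(n^{-1/2})$, and w.h.p., uniformly in $1\le l\le L$,*
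$$\big\|\tilde X^l-(c+U_l\,s+V_l\,y)\big\|_\infty=o(U_l+\hat V_l).$$

Here $U_l$ is the echo, $V_l$ is the signal, and $c$ is a common offset. At low SNR and constant subcritical intensity, $U_l\asymp\theta^l$ and $V_l\asymp\mu\lambda^l$. The largest of the three terms determines the output.

The difficulty is that the initial signal may be polynomially small, while neighborhood averages are accurate only to $1/\mathrm{polylog}(n)$. We use a symmetry to show that fluctuations of the graph transfer almost none of the echo into the signal (Lemma 2).

### 3.2 When Can a Deep GAT Correct Its Errors?

**Theorem 2.** *Let $t_l\equiv t$ be supercritical. For any SNR, w.h.p. one of the sets $\{i:X_i>0\}$ and $\{i:X_i<0\}$ keeps its initial sign at every depth. Moreover:*

- *If $n\Phi(-\mathrm{SNR})\to\infty$, then w.h.p. every depth misclassifies at least $(\frac12-o(1))\,n\Phi(-\mathrm{SNR})$ nodes.*
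- *If $n\Phi(-\mathrm{SNR})\to0$, then depth one achieves perfect node classification.*

Thus a supercritical GAT has the same threshold as the classifier $\operatorname{sgn}(X_i)$, which ignores the graph. Below $t^*$, no attention mechanism can fail in this way.

**Proposition 1.** *Let $t$ be subcritical and let the SNR exceed a sufficiently large constant. Then every attention layer with logits in $[-t,t]$ achieves perfect node classification. The logits may depend arbitrarily on the data, and several heads may be averaged.*

Together these results show that $t^*$ is the sharp cap on the logits under which all mechanisms succeed at a large constant SNR.

### 3.3 How Much Feature Noise Can a Deep GAT Tolerate?

For subcritical $t$, define
$$\mu_c(t)=\min_{l\ge1}\frac{\theta^l+n^{-1/2}}{\lambda^l}.$$

**Theorem 3.** *Let $t$ be subcritical, with $\mu_c(t)=\omega(\sqrt{\log n/n})$.*

*(a) If $\mathrm{SNR}=\omega(\mu_c(t))$, then every schedule with all $t_l\le t$ achieves perfect node classification at some deterministic depth $O(\log n)$. So does the GCN.*

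*(b) If $\mathrm{SNR}=o(\mu_c(t))$, then for every schedule with all $t_l\ge t$, w.h.p. the output at every depth is either $s$ or a constant vector. In particular, the accuracy is $\frac12+o(1)$ at all depths.*

For fixed parameters, the minimum defining $\mu_c$ occurs where $\theta^l\asymp n^{-1/2}$. This gives the phase diagram.

**Corollary 1.** *Fix $p/q>1$ and $t>0$, and use intensity $t$ at every layer. The SNR threshold for perfect node classification at some depth is*
$$\begin{cases}\Theta\big(n^{-\alpha(t)}\big),\quad \alpha(t)=\dfrac12\Big(1-\dfrac{\log\lambda}{\log\tanh t}\Big), & t<t^*,\\[2mm] (1+o(1))\sqrt{2\log n}, & t>t^*.\end{cases}$$

#### 3.3.1 Discussions

**Attention at every layer has a polynomial cost.** The exponent $\alpha(t)$ falls from $1/2$ to $0$ as $t$ rises from $0$ to $t^*$. For $p/q=3$ we have $t^*\approx0.55$, $\alpha(0.1)\approx0.35$ and $\alpha(0.5)\approx0.05$. The exponent $1/3$ of Ma et al. (2025) is reached exactly when $\tanh t\le\lambda^3$.

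**More structure noise permits less attention.** When $\lambda$ is small, $t^*\approx\lambda$. The advice to raise $t$ under strong structure noise was derived for $\mathrm{SNR}=\omega(\sqrt{\log n})$, where the initial signs contain no errors. Once they contain errors, $t$ must shrink with $\lambda$. Remark 3 of Ma et al. (2025) conjectures that a smaller intensity is needed when $1\ll\mathrm{SNR}\ll\sqrt{\log n}$. For perfect classification, Theorem 2 and Proposition 1 place the boundary at $t^*$.

**Remark 1.** The transition at $t^*$ survives if the mean feature is subtracted between consecutive layers. Fix $p/q$ and $t$. For $t<t^*$, the centered network achieves perfect classification whenever $\mu\ge\sqrt{\log n/n}$. For $t>t^*$, it w.h.p. outputs $s$ at all depths $O(\log n)$.

### 3.4 When Does Over-smoothing Set In?

Let $L$ be the first index with $V_L\ge U_L$. For $l\ge L$, put
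$$H_l=(\rho U_L+V_L)\prod_{k=L+1}^{l}\tanh(t_k+t^*).$$

**Theorem 4.** *Assume the hypotheses of Theorem 3(a), requiring $t_l\le t$ only for $l\le L$. Suppose that $\mathrm{SNR}=O(1)$ and that $|V_l/U_l-1|\ge\eta$ for $l\le L$. Then, for any $\omega_n\to\infty$, w.h.p. the output is*

- *$s$ at all depths $l<L$;*
- *$y$ at all depths $l\ge L$ with $H_l\ge\omega_n/\sqrt n$;*
- *constant at all depths $l\ge L$ with $H_l\le1/(\omega_n\sqrt n)$.*

The condition on $V_l/U_l$ excludes the resonance in which echo and signal nearly cancel. For fixed $p/q$, fixed $t_l\equiv t<t^*$, and $\mathrm{SNR}=n^{-\beta}$ with $0\le\beta<\alpha(t)$, the window of perfect depths has
$$\text{start}=\frac{\beta\log n}{\log(\lambda/\theta)}+O(1),\qquad \text{length}=\frac{(1-\beta/\alpha(t))\log n}{2\log\coth(t+t^*)}+O_P(1).\tag{3}$$
Attention delays denoising before layer $L$ and delays over-smoothing after it. This supports the increasing schedules proposed by Ma et al. (2025), and it identifies the layer after which the intensity can safely exceed $t^*$.

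## 4 Conclusion

In a deep GAT, the structure noise sets a critical attention intensity. Below that intensity, the tolerable feature noise and the useful depths follow from the decay rates of signal and echo.

The analysis has limits. The exact thresholds concern sign attention on scalar features with the sign readout; only Proposition 1 covers learned and multi-head attention. We do not treat the critical point $t=t^*$, unbounded intensities, positive intensities of order $\delta$ or less, or sparser graphs. We report no experiments.

## A Outline of Appendices

Appendix B proves four lemmas. Appendix C proves Theorem 1, and Appendix D proves Theorem 2 and Proposition 1. Appendix E proves Theorem 3 and Remark 1, and Appendix F proves Theorem 4.

We use the Bernstein, Efron–Stein and Berry–Esseen inequalities. We also use Theorem 5.2 of Lei & Rinaldo (2015): if edges are independent with probabilities at most $d_0/n$, where $d_0\ge\log n$, then for each fixed $r$ we have $\|A-\mathbb EA\|\le C_r\sqrt{d_0}$ with probability at least $1-n^{-r}$.

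## B Preliminaries for Proofs

### B.1 Frozen layers

In this appendix we consider $L=O(\log n)$ frozen layers. Each has a parameter $\theta\in[0,1-\eta]$ and a sign matrix $S$, equal to $\operatorname{diag}(s)$ or $\operatorname{diag}(y)$. The second choice is needed only in Appendix F. Put
$$N=\frac Ad-\frac{\mathbf 1\mathbf 1^\top+\lambda yy^\top}{n},\qquad N_\theta=N+\theta SNS,\qquad W=\frac{A+\theta SAS}{d}=\bar W+N_\theta,$$
where $\bar W_{ij}=(1+\lambda y_iy_j)(1+\theta S_{ii}S_{jj})/n$.

Let $Z=W\mathbf 1$ and $\bar Z=\bar W\mathbf 1$. The frozen layer is $Qg=Wg/Z$, and its mean-field version is $\bar Qg=\bar Wg/\bar Z$. We have $\bar Z\ge\eta^2$, and the entries of $n\bar Q$ lie in $[\eta^2/4,\,4/\eta^2]$. The residual $E=Q-\bar Q$ satisfies
$$Eg=\frac{N_\theta g-(N_\theta\mathbf 1)(\bar Qg)}{Z},\qquad E\mathbf 1=0.\tag{4}$$

The *type* of node $i$ is $(y_i,s_i)$. Functions of the type are linear combinations of $\mathcal B=\{\mathbf 1,y,s,ys\}$. Both $\bar Qg$ and $\bar Q^\top g$ are such functions, and their formulas define them on all four types, even if a type is empty.

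Put $Y^0=X$ and $Y^l=\bar Q_l\tilde X^{l-1}$. Iterating $\tilde X^l=Y^l+E_l\tilde X^{l-1}$ gives
$$\tilde X^l=Y^l+R^l,\qquad R^l=\sum_{j=1}^lE_l\cdots E_{l-j+1}Y^{l-j}.\tag{5}$$
We call a product $\mathcal E$ of $j$ consecutive residuals a *word of length $j$*.

### B.2 Entrywise bounds

Condition on $(y,X)$. Let $N^{(v)}$ be $N$ with row and column $v$ set to zero. For a vector-valued function $g=g(N)$, put $g^{(v)}=g(N^{(v)})$ and
$$\|g\|_*=\|g\|_\infty+\max_v\|g-g^{(v)}\|_2.$$
We regard $Z=\bar Z+N_\theta\mathbf 1$ and $E$ as functions of $N$ through Eqn. 4, with $1/0=0$.

**Lemma 1.** *For each fixed function $g$, with probability $1-O(n^{-30})$,*
$$\|Ng\|_*\le C\delta\|g\|_*.\tag{6}$$
*Moreover, with probability $1-O(n^{-20})$, we have $\|E_l\|\le C/\sqrt d$ for all $l$, and $\|Ng\|_*\le C\delta$ for $g\in\mathcal B\cup\{X,|X|\}$. On the same event, for all words of length $j$, all $f\in\mathcal B$ and all $g\in\mathcal B\cup\{X\}$,*
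$$\|\mathcal Eg\|_*\le(C\delta)^j,\qquad\|\mathcal E^\top f\|_*\le(C\delta)^j,\qquad\|N\mathcal Eg\|_\infty\le(C\delta)^{j+1}.$$

*Proof.* The cited spectral bound gives $\|N\|\le C/\sqrt d$. The vector $g^{(v)}$ is independent of the edges at $v$. So Bernstein's inequality and a union bound give, for all $v$,
$$|(Ng^{(v)})_v|\le C\delta\,\langle g^{(v)},g^{(v)}\rangle^{1/2}+C\delta^2\|g^{(v)}\|_\infty.$$
Both $|(Ng)_v|$ and $\|Ng-N^{(v)}g^{(v)}\|_2$ are at most
$$\|N\|\,\|g-g^{(v)}\|_2+|(Ng^{(v)})_v|+\|N\|\,|g^{(v)}_v|.$$
Since $\|g^{(v)}\|_\infty\le\|g\|_*$, Eqn. 6 follows.

With the stated probability, $\langle X,X\rangle\le2$ and $\|X\|_\infty\le C\sqrt{\log n}$. Since $d=\Omega(\log^2n)$, the same two displays give $\|Ng\|_*\le C\delta$ for $g\in\{X,|X|\}$.

Directly from the definition, $\|fg\|_*\le\|f\|_*\|g\|_*$, and $\bar Q$ and $\bar Q^\top$ increase $\|\cdot\|_*$ by at most a constant factor. Also $\|\bar QX\|_*\le C$. Since $\|N_\theta\mathbf 1\|_*\le C\delta$, we have $\|1/Z\|_*\le C$. Hence each application of Eqn. 4 or its transpose gains a factor $C\delta$. A union bound over the $O(\log^2n)$ words gives the bounds on words.

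Finally, $\|E\|\le C\|N\|$ follows from Eqn. 4 and $\|\bar Qg\|_\infty\le C\langle g,g\rangle^{1/2}$. ∎

### B.3 The echo does not leak into the signal

Set
$$\epsilon=\frac{\delta}{\tau\log n}+n^{-1/4},\qquad\chi=\min\Big\{\frac\epsilon\nu,\ \sqrt{\delta/\tau}+(\log n)^{-1/4}\Big\}.$$
Then
$$\epsilon\log n=o(1),\qquad\epsilon\le\chi=o(1),\qquad n^{-1/2}\ll\nu\chi\le\epsilon.$$
Taking maxima also over all words of length $j$, define
$$\psi_j=\max_{f\in\mathcal B,\ g\in\mathcal B\cup\{X\}}|\langle f,\mathcal Eg\rangle|,\qquad\zeta_j=\max_{g\in\{s,\,ys,\,X\}}|\langle y,\mathcal Eg\rangle|.$$

**Lemma 2.** *For every constant $C_1$, w.h.p.*
$$\sum_{j\ge1}(C_1/\tau)^j\psi_j\le\epsilon,\qquad\sum_{j\ge1}(C_1/\tau)^j\zeta_j\le\nu\chi.$$

*Proof.* Lemma 1 gives $\psi_j\le(C/\sqrt d)^j$. For $j=1$, replace $Z$ by $\bar Z$ in Eqn. 4. By Cauchy–Schwarz, this changes $\langle f,Eg\rangle$ by $O(1/d)$. What remains is a bounded combination of the finitely many quantities $\langle f',Ng'\rangle$, with $f'\in\mathcal B$ and $g'\in\mathcal B\cup\{X,|X|\}$. Given $(y,X)$, each has mean $O(1/n)$ and variance $O(1/(nd))$.

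Hence $\psi_1=O_P(1/d)$, and the first sum is $O_P(1/(d\tau^2))=o_P(\epsilon)$. Since $\zeta_j\le\psi_j$, it remains to show that the second sum is $O_P(\nu\delta/\tau)$. The bound just proved gives this when $\mathrm{SNR}>1$, so assume $\mathrm{SNR}\le1$.

*Influence of one feature.* Fix a word of length $j$ and $g\in\{s,ys,X\}$, and let $F=\langle y,\mathcal Eg\rangle$. Resample $X_v$, and mark the resulting objects with primes. For vectors $f,b$, put $h=f/Z$. Eqn. 4 gives
$$\begin{aligned}f^\top(E-E')b={}&\big(f(1/Z-1/Z')\big)^\top(Z'\,E'b)+h^\top(N_\theta-N'_\theta)b\\&-(h\,\bar Qb)^\top(N_\theta-N'_\theta)\mathbf 1-(h\,N'_\theta\mathbf 1)^\top(\bar Q-\bar Q')b.\end{aligned}$$
Only the sign at $v$ can change. Therefore
$$\|Z-Z'\|_1\le C,\qquad\|(\bar Q-\bar Q')b\|_1\le C\big(|b_v|+\langle\mathbf 1,|b|\rangle\big),$$
and, for any vectors $a,b$,
$$|a^\top(N_\theta-N'_\theta)b|\le2|a_v|\,|(NS'b)_v|+2|b_v|\,|(NSa)_v|.$$
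By Eqn. 6, each of the four terms is at most $C\delta\|f\|_*\|b\|_*$. When $b=X'$, the same bound holds with $1+|X_v'|$ in place of $\|b\|_*$.

Now write $F-F'$ as a telescoping sum, changing first $g$ and then one residual at a time. In each term with a changed residual, $f$ is a transposed word applied to $y$, and $b$ is a primed word applied to $g'$. Lemma 1 shows that, outside an event $\mathcal A_v$ of probability $O(n^{-20})$,
$$|F-F'|\le(C\delta)^j\,(1+|X_v|+|X'_v|)/n.$$
Clip $F$ to $[-(C\delta)^j,(C\delta)^j]$, which changes nothing on the event of Lemma 1. The clipped variable always satisfies
$$|F-F'|\le(C\delta)^j\Big(\frac{1+|X_v|+|X_v'|}{n}+\mathbb 1_{\mathcal A_v}\Big).\tag{7}$$
By Efron–Stein, $F-\mathbb E[F\mid A,y]$ has $L^2$ norm at most $(C\delta)^jn^{-1/2}$.

*Symmetry.* Keep $\sigma$ fixed and replace $\mu$ by $\mu_0\in[0,\mu]$. Eqn. 7 holds uniformly in $\mu_0$. The map $X\mapsto-X$ fixes every residual and negates $g$. Hence $\mathbb E[F\mid A,y]=0$ at $\mu_0=0$.

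Differentiating the Gaussian density gives
$$\partial_{\mu_0}\mathbb E[F\mid A,y]=\sigma^{-1}\sum_vy_v\,\mathbb E[\xi_v(F-F')\mid A,y],$$
where the $v$-th term resamples $X_v$, so that $F'$ is independent of $\xi_v$. By Eqn. 7 and Cauchy–Schwarz, its absolute value is at most
$$(C\delta)^j\Big(1+\sum_v\mathbb P(\mathcal A_v\mid A,y)^{1/2}\Big).$$
The last sum has $L^2$ norm $O(n^{-9})$. Integrating over $\mu_0$ and adding the fluctuation gives
$$|F|\le(C\delta)^j(\mu+n^{-1/2}\Xi),\qquad\mathbb E\,\Xi^2\le1.$$

There are $O(\log n)$ words of each length, so the clipped version of $\zeta_j$ has expectation at most $(C\delta)^j\nu$. Summing over $j$ and applying Markov's inequality finishes the proof. ∎

### B.4 The offset

**Lemma 3.** *The offset $c=\langle\mathbf 1,\tilde X^L\rangle$ satisfies $\mathbb Ec^2\le C/n$. If $\mathrm{SNR}=O(1)$, then for each fixed $h>0$,*
$$\sup_x\mathbb P\big(|\sqrt n\,c-x|\le h\big)\le Ch+o(1).\tag{8}$$

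*Proof.* We first record two facts on the event of Lemma 1.

Let $\pi^k=Q_{k+1}^\top\cdots Q_L^\top\mathbf 1$. This vector is nonnegative with mean one. Hence $\bar Q_k^\top\pi^k$ is a function of the type with values in $[\eta^2/4,4/\eta^2]$. Iterating $\pi^{k-1}=\bar Q_k^\top\pi^k+E_k^\top\pi^k$ and using Lemma 1 shows that all entries of all $\pi^k$ are $\asymp1$.

Next, let $o_l$ be the oscillation (maximum minus minimum) of $Y^l$ over the four types, and put $o_0=1$. Then $o_1\le C$, and for $l\ge1$,
$$\|R^l\|_\infty\le\sum_{j=1}^l(C\delta)^jo_{l-j},\qquad o_{l+1}\le(1-\eta^2/4)(o_l+2\|R^l\|_\infty).$$
By induction, $\tilde X^l$ has oscillation at most $C(1-\eta^2/8)^l$ for $l\ge1$.

Generate the edges from independent uniform variables. Let block $v$ consist of $y_v$, $\xi_v$, and the uniform variables for pairs $\{i,v\}$ with $i<v$. Resampling this block gives
$$c-c'=\langle\pi^0,X-X'\rangle+\sum_{k=1}^L\big\langle\pi^k,(Q_k-Q'_k)\tilde X'^{\,k-1}\big\rangle.$$
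For $i\ne v$,
$$((Q-Q')g)_i=(W_{iv}-W'_{iv})\big(g_v-(Q'g)_i\big)/Z_i,$$
and $\sum_i|W_{iv}-W'_{iv}|\le C$. In row $v$, both operators average $g$. So the $k$-th term is at most $C(1-\eta^2/8)^k/n$ for $k\ge2$. For $k=1$ it is at most $C(1+|X'_v|)/n$, because $(Q_1X')_v=(Q_1X)_v$ and the first-layer outputs are bounded.

Thus $|c-c'|\le C(1+|X_v|+|X'_v|)/n$ with probability $1-O(n^{-20})$. On the remaining event we use $|c|\le\|X\|_\infty$. Efron–Stein gives $\operatorname{Var}(c)\le C/n$, and the symmetry $(y,X)\mapsto(-y,-X)$ gives $\mathbb Ec=0$.

Finally, condition on $(A,y,s)$, which determines $\pi^0$. Then $c=\frac1n\sum_i\pi_i^0s_i|X_i|$ is a sum of independent terms. At bounded SNR, the $|X_i|$ have conditional variances bounded below and bounded third moments. Berry–Esseen gives Eqn. 8. ∎

### B.5 The deterministic recursion

With $\theta=\theta_{l+1}$ and $\kappa=\lambda\theta\rho$, Eqn. 2 multiplies $(U_l,V_l)^\top$ by
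$$M=\frac1{1-\kappa^2}\begin{pmatrix}\theta(1-\lambda^2\rho^2)&\theta\rho(1-\lambda^2)\\\lambda\rho(1-\theta^2)&\lambda(1-\theta^2\rho^2)\end{pmatrix}.$$
Write $x_l=V_l/U_l$ and put $U_0=1$.

**Lemma 4.**

*(i) $U_1\asymp\theta_1$, $V_1\asymp\lambda\mu$, $M_{12}\asymp\theta\mu$ and $M_{21}\asymp\lambda\mu$. Also*
$$\theta(1-\lambda^2\rho^2)\le M_{11}\le\theta,\qquad\lambda(1-\theta^2\rho^2)\le M_{22}\le\lambda.$$

*(ii) $U_{l+1}+V_{l+1}\le(1-\eta^2/2)(U_l+V_l)$.*

*(iii) Suppose $x_l\le1$. If $\theta\le\lambda$, then $x_{l+1}\ge(\lambda/\theta)x_l$. If $\theta\ge\lambda$, then $x_{l+1}\le\lambda/\theta$.*

*Proof.* We have $\rho\asymp\mu\le m\asymp1$. The conditional mean $\mathbb E[y_is_i\mid|X_i|]=\tanh(\mu|X_i|/\sigma^2)$ increases with $|X_i|$. Hence $\mu=\mathbb E[y_is_i|X_i|]\ge\rho m$, and (i) follows.

The column sums of $M$ are $(\theta+\lambda\rho)/(1+\kappa)$ and $(\lambda+\theta\rho)/(1+\kappa)$. Both are at most $(\lambda+\theta)/(1+\lambda\theta)\le1-\eta^2/2$, which gives (ii).

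For (iii), write
$$x_{l+1}=\frac\lambda\theta\cdot\frac{\rho(1-\theta^2)+(1-\theta^2\rho^2)x_l}{1-\lambda^2\rho^2+\rho(1-\lambda^2)x_l}.$$
The last fraction decreases in $\theta$, and it lies in $[x_l,1]$ when $\theta=\lambda$. ∎

## C Proof of Theorem 1

The bound on $c$ is in Lemma 3. W.h.p., the empirical means of $y,s,ys,X,yX,|X|$ and $y|X|$ are within $\nu\chi$ of their expectations. We work on this event and on those of Lemmas 1 and 2.

**One mean-field layer.** Write $g_f=\langle f,g\rangle$, and give $\mathbf 1,y,s,ys$ the weights $\omega_f=1,\lambda,\theta,\lambda\theta$. Then $\bar Wg=\sum_f\omega_fg_ff$.

Since $\omega_f\omega_{f'}\le\omega_{ff'}$, the norm $\sum_f|a_f|$ on functions $\sum_f\omega_fa_ff$ is submultiplicative. In this norm $\bar Z=1+\kappa ys+O(\nu\chi)$, so
$$1/\bar Z=(1-\kappa ys)/(1-\kappa^2)+O(\nu\chi).$$
Consequently, the coefficients of $(s,y)$ in $\bar Qg$ are $\mathcal T_\theta(g_s,g_y)$. Those of $ys$ and $\mathbf 1$ are
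$$\frac{\lambda\theta(g_{ys}-\rho g_{\mathbf 1})}{1-\kappa^2}\qquad\text{and}\qquad\frac{g_{\mathbf 1}-\kappa\lambda\theta g_{ys}}{1-\kappa^2}.$$
In each case the coefficient of $f$ has an error $O(\omega_f\nu\chi\max_{f'}|g_{f'}|)$.

**Induction.** Write $Y^l=c_l+u_ls+v_ly+w_lys$. We show that, for suitable constants $K_0,K$ and all $l\le L$,
$$|u_l-U_l|\le Kl\epsilon U_l,\qquad|w_l|\le Kl\epsilon U_l,\qquad|v_l-V_l|\le(Kl\epsilon+K_0\chi)\hat V_l.\tag{9}$$
The case $l=1$ follows by taking $g=X$ above, since $\hat V_1\asymp\lambda\nu$.

Suppose Eqn. 9 holds up to some $l<L$. For large $n$ and $k\le l$, we then have $|u_k|+|w_k|\le2U_k$ and $|v_k|\le2\hat V_k\le2U_k$. By Lemma 4(i),
$$U_{l-j}\le(C/\tau)^jU_l,\qquad\hat V_{l-j}\le(C/\tau)^j\hat V_l.$$
Words annihilate constants, so Eqn. 5 and Lemma 2 give
$$\max_{f\in\mathcal B}|\langle f,R^l\rangle|\le C\epsilon U_l,\qquad|\langle y,R^l\rangle|\le C(\epsilon\hat V_l+\nu\chi U_l).$$
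Apply the one-layer formulas to $g=\tilde X^l-c_l$. Using $\rho\epsilon\le C\nu\chi\le C\epsilon$, we obtain
$$\begin{aligned}u_{l+1}&=M_{11}u_l+M_{12}v_l+O(\theta\epsilon U_l),\\v_{l+1}&=M_{21}u_l+M_{22}v_l+O(\lambda\epsilon\hat V_l+\lambda\nu\chi U_l),\\|w_{l+1}|&\le M_{11}|w_l|+O(\theta\epsilon U_l),\\c_{l+1}&=c_l+O(|w_l|+\epsilon U_l).\end{aligned}$$
The implied constants do not depend on $K$ or $K_0$. We check the three bounds in turn.

*For $v$:* we have $\hat V_{l+1}=(\nu/\mu)M_{21}U_l+M_{22}\hat V_l$. If $K_0$ is large, the error $O(\lambda\nu\chi U_l)$ is at most $K_0\chi(\nu/\mu)M_{21}U_l$. If $K$ is large, the error $O(\lambda\epsilon\hat V_l)$ is at most $K\epsilon M_{22}\hat V_l$. Adding the inherited errors gives the required bound.

*For $u$:* we have $M_{12}\chi\hat V_l\le C\theta\epsilon U_l$. Also $M_{12}(\hat V_l-V_l)\le C\theta\epsilon U_l$, because $\hat V_l\ne V_l$ only when $\mu\le\epsilon$. Therefore
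$$|u_{l+1}-U_{l+1}|\le Kl\epsilon U_{l+1}+C(1+K_0)\epsilon U_{l+1},$$
which suffices for large $K$.

*For $w$:* the bound follows from $M_{11}U_l\le U_{l+1}$. This proves Eqn. 9.

**Conclusion.** Lemma 1 and Eqn. 5 give
$$\|R^l\|_\infty\le\sum_{j\ge1}(C\delta/\tau)^jU_l=o(U_l).$$
For $l<L$ we have $c_{l+1}-c_l=o(U_l)$. These increments sum geometrically by Lemma 4(ii), so $c_L-c_l=o(U_l)$. Finally, $c=c_L+o(U_L+\hat V_L)$, and $U_L+\hat V_L\le CU_l$ for $l<L$. Together with Eqn. 9, this proves the theorem. ∎

## D Proofs of Theorem 2 and Proposition 1

### D.1 The frozen phase

Since $\mu\le m$ and $\theta\ge\lambda$, we have $x_1\le\lambda/\theta$. Lemma 4(iii) then gives $x_l\le1-\eta$ for all $l$. If $\nu>\mu$, then $\nu=o(1)$, $\hat V_1/U_1\le C\nu$, and
$$\hat V_{l+1}/U_{l+1}\le C\nu+(1-\eta)\hat V_l/U_l.$$
So $\hat V_l\le U_l$ in all cases.

Put $a_l=U_l+V_l$ and $b_l=U_l-V_l\ge\eta a_l/2$. Apply Theorem 1 with $L=O(\log n)$ so large that $a_L\le1/n$. Since $b_1\asymp\theta\gg n^{-1/2}$, we have $s^1=s$ w.h.p. This proves the second bullet of Theorem 2.

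We next show that Eqn. 8 holds here for every SNR. As $W$ is symmetric, $\langle Z,\tilde X^l\rangle$ does not depend on $l$. Hence $c=\langle Z,X\rangle/\langle Z,\mathbf 1\rangle+O(1/n)$. The denominator is $1+\kappa\rho+o_P(1)$. Expanding $\bar Z$ and using $\langle N_\theta\mathbf 1,X\rangle=O_P((nd)^{-1/2})$ gives
$$\langle Z,X\rangle=\frac1n\sum_i\phi_i+o_P(n^{-1/2}),\qquad\phi_i=X_i+\lambda\mu y_i+\theta ms_i+\kappa y_i|X_i|.$$
The $\phi_i$ are independent and centered, with bounded third moments. Their variance is at least $\eta^2$, because $\mathbb E[\phi_iX_i]\ge1-\kappa\ge\eta$. Berry–Esseen gives Eqn. 8.

### D.2 A reference system with four types

By symmetry, assume $c>0$. Let $z=\Phi(-\mathrm{SNR})\le\frac12$ and $\bar z=1-z$. Give the two types with $y=s$ mass $\bar z$ each, and the other two mass $z$ each.

The reference system starts from $c+U_1s+V_1y$. At each step, a type averages the four current values. The weight of another type is its mass, times $1+\lambda yy'$, times $1\pm\theta$ according to whether their current signs agree.

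Let $l_0$ be the first index with $b_{l_0}<c$. Up to that layer, the reference values are $c+U_ls+V_ly$.

**Claim.** *The two types with $s=+1$ are always positive. All four types are positive by layer $l_0+K_1$, where $K_1$ depends only on $\eta$.*

*Proof.* If $c>a_{l_0}$, all types are already positive. Otherwise, only the type $(y,s)=(-,-)$ is negative at layer $l_0$.

Let $P$ be the mass-weighted sum of the two values with $y=+1$. Let $B$ and $-D$ be the mass-weighted values of $(-,+)$ and $(-,-)$. Put $r=q/p$ and $\gamma=e^{-2t}<r$. While this sign pattern lasts,
$$P'=\frac{P+rB-r\gamma D}{Z_P},\qquad B'=\frac{z(rP+B-\gamma D)}{Z_B},\qquad D'=\frac{\bar z(D-r\gamma P-\gamma B)}{Z_D},$$
where
$$Z_P=1+rz+r\gamma\bar z,\qquad Z_B=r+z+\gamma\bar z,\qquad Z_D=r\gamma+\gamma z+\bar z.$$
Both types with $y=+1$ receive the value $P'$.

Direct substitution shows that $I=Z_PP+Z_BB-Z_DD$ is conserved. At layer $l_0$,
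$$I=c(Z_P+zZ_B+\bar zZ_D)+\bar za_{l_0}(Z_P-Z_D)-zb_{l_0}(Z_P-Z_B)\ge c/2.$$
Here we used $Z_P-Z_D=z(1+r)(1-\gamma)\ge0$ and $b_{l_0}<c$.

The positive types stay positive provided that $rP+B>\gamma D$. There are two cases.

- If $\gamma\le r\bar z$, then $\gamma Z_P\le rZ_D$ and $\gamma Z_B\le Z_D$. The required inequality follows from $I>0$.
- If $\gamma>r\bar z$, then $\bar zZ_P\le Z_D$. We have $P\ge D$ at layer $l_0$. This is preserved, since $P'\ge(1-r\gamma)P/Z_P$ and $D'\le\bar z(1-r\gamma)P/Z_D$. The required inequality follows from $r>\gamma$.

Finally, $I$ is a positive combination of the four values, with total weight at most $4$. So the largest value stays at least $c/8$. The oscillation is at most $4c/\eta$ at layer $l_0$, and it contracts by a factor $1-\eta^2/4$ per layer. Hence all values become positive within a bounded number of layers. ∎

### D.3 Transfer to the network

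Fix $K$ and restrict to the event $1/K\le\sqrt n\,|c|\le K$. By Lemma 3 and Eqn. 8, its probability is arbitrarily close to one for large $K$.

Let $l_1$ be the first index with $b_{l_1}<2K/\sqrt n$. By Theorem 1, no sign changes before layer $l_1$, and $X^{l_1}$ is within $o(n^{-1/2})$ of the reference values. By Lemma 4(ii) and the Claim, the reference system is entirely positive $O_K(1)$ layers later.

Averaging preserves constants, and only boundedly many sign patterns can occur during these layers. So each reference value equals $c$ plus one of $O_K(1)$ deterministic numbers. By Eqn. 8, all these values have magnitude at least $h/\sqrt n$, except with probability $O_K(h)+o(1)$.

By Lemma 1, each node's number of neighbors of each type, divided by $d$, is within $o(1)$ of its mean-field value. Hence, by induction over these boundedly many layers, the network stays within $o(n^{-1/2})$ of the reference system and has the same signs. Once all features are positive, they remain so.

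Letting $h\to0$ and then $K\to\infty$ proves the first assertion of Theorem 2. Each of the two sets contains a $\mathrm{Bin}(n,z/2)$ number of misclassified nodes, which proves the first bullet. ∎

### D.4 Proof of Proposition 1

After division by $\cosh t$, every unnormalized weight lies in $[1-\theta,1+\theta]$. So $y_i$ times the numerator at node $i$, divided by $d$, is at least
$$y_i(AX)_i/d-\theta(A|X|)_i/d=\lambda\mu-\theta m+O(\delta).$$
By Lemma 1 this holds w.h.p. for all $i$. A large constant SNR gives $\mu\ge1-\eta/2$, while $m\le1$. The right side is then at least $\eta\lambda/2-O(\delta)>0$. The event used does not depend on the logits, so the conclusion holds for all heads at once. ∎

## E Proof of Theorem 3

### E.1 Part (a)

Proposition 1 handles large SNR, so assume that the SNR is bounded. Then $\mu\gg\mu_c$ and $\nu=\mu$. Let $l^*$ attain the minimum defining $\mu_c$, so that
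$$\mu\lambda^{l^*}\gg\theta^{l^*}+n^{-1/2},\qquad l^*=O(\log n).\tag{10}$$

Let $L$ be the first index with $x_L\ge1-\eta/2$. Lemma 4 gives $x_l\gtrsim\mu(\lambda/\theta)^l$ for $l\le L$. Thus $L=O(\log(2/\mu))$ and $\rho^2L=O(1)$, and Lemma 4(i) gives $V_L\gtrsim\mu\lambda^L$.

By Eqn. 10, we have $L\le l^*$, and $L<l^*$ if $x_L\le2$. Therefore $V_L\gg n^{-1/2}$, and $\lambda V_L\gg n^{-1/2}$ if $x_L\le2$.

For $l<L$, we have $U_l-V_l\ge\eta U_l/2$, and $U_l\ge V_L/2\gg n^{-1/2}$ by Lemma 4(ii). By Theorem 1, w.h.p. no sign changes before layer $L$, and
$$X^L=U_Ls+V_Ly+o(U_L+V_L).\tag{11}$$
If $x_L>2$, then $s^L=y$ and we are done.

Otherwise $x=x_L\in[1-\eta/2,2]$. Some signs at layer $L$ may be ambiguous, so we examine layer $L+1$. Its numerator, divided by $d$, is
$$AX^L/d+\theta_{L+1}\,s^L\,A|X^L|/d.$$
By Lemma 1 and Eqn. 5, $\|NX^L\|_\infty\le C\delta U_L$. Also $c=o(\lambda U_L)$ w.h.p. Hence
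$$AX^L/d=c+\lambda\langle y,X^L\rangle y+NX^L=\lambda U_L\big((\rho+x)y+o(1)\big).$$
Eqn. 11 gives $|X^L|=U_L\big(\max\{1,x\}+\min\{1,x\}\,ys+o(1)\big)$, so
$$A|X^L|/d=U_L\big(\max\{1+\rho x,\ \rho+x\}+o(1)\big).$$
Whatever $s^L$ is, $y_i$ times the numerator is therefore at least
$$U_L\big(\lambda(\rho+x)-\theta\max\{1+\rho x,\rho+x\}-o(\lambda)\big)\ge\lambda U_L\big(\eta/2-o(1)\big)>0.$$
Thus $s^{L+1}=y$.

**The GCN.** Appendix B allows $\theta_l=0$. In that case $Y^l=c_l+v_ly$ and $v_1=\lambda\mu(1+o(1))$. As long as $|v_k|\le2\mu\lambda^k$ for $k\le l$, Eqn. 5 and the one-layer formulas of Appendix C give
$$v_{l+1}=\lambda\big(v_l+O(\epsilon\mu\lambda^l+\zeta_l+\nu\chi\psi_l)\big).$$
Divide by $\lambda^{l+1}$ and sum. Lemma 2 gives $v_l=(1+o(1))\mu\lambda^l$ for $l\le l^*$. Lemma 1 gives $\|R^l\|_\infty=o(\mu\lambda^l+\theta^l)$. By Lemma 3 and Eqn. 10, the output at depth $l^*$ is $y$ w.h.p. ∎

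### E.2 Part (b)

For large $n$ we have $\mu_c\le1$, so $\nu=o(\mu_c)=o(1)$. Unrolling the recursion and using Lemma 4 gives
$$\hat V_l\le C\nu\sum_{j=1}^l\lambda^jU_{l-j},\qquad U_l\gtrsim\theta^j(1-\rho^2)^jU_{l-j},\qquad U_{l-j}\le C.\tag{12}$$
Therefore
$$\frac{\hat V_l}{U_l+n^{-1/2}}\le C\nu\sum_{j\ge1}\frac{\lambda^j}{\theta^j(1-\rho^2)^j+n^{-1/2}}.$$

Let $j_0\ge2$ be the first index with $\theta^{j_0}\le n^{-1/2}$. The terms with $j\ge j_0$ sum to at most $C\sqrt n\,\lambda^{j_0}\le C/\mu_c$.

For the other terms, note that $(\lambda/\theta)^{j_0-1}\le2/\mu_c$. This gives $j_0=O(\log(2/\mu_c))$, so $\rho^2j_0=o(1)$. These terms also sum to at most $C/\mu_c$. Thus $\hat V_l=o(U_l+n^{-1/2})$, uniformly in $l$.

Let $\omega_n\to\infty$ sufficiently slowly, and let $L=O(\log n)$ be the first index with $U_L\le1/(\omega_n\sqrt n)$. Theorem 1 applies and gives
$$\tilde X^l=c+U_ls+o(U_l)\quad(l<L),\qquad\tilde X^L=c+o(n^{-1/2}).$$

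Restrict again to $1/K\le\sqrt n|c|\le K$. By Lemma 4(ii), only $O_K(1)$ of the numbers $\sqrt n\,U_l$ lie in $[1/(2K),2K]$. By Eqn. 8, except with probability $O_K(h)+o(1)$, each of them is at distance at least $h$ from $\sqrt n|c|$.

On this event, the output is $s$ until the first layer with $U_l<|c|$. At that layer every sign becomes $\operatorname{sgn}(c)$, and it stays so forever. Let $h\to0$ and then $K\to\infty$. Since $\rho=o(1)$, both possible outputs have accuracy $\frac12+o(1)$. ∎

### E.3 Proof of Remark 1

Frozen layers preserve constants. Until the first sign change, layer $l\ge2$ of the centered network therefore produces $\tilde X^l-\langle\mathbf 1,\tilde X^{l-1}\rangle$, and passes on $\tilde X^l-\langle\mathbf 1,\tilde X^l\rangle$. For fixed $\lambda$ and $t$, Theorem 1 shows that both equal $U_ls+V_ly+o(U_l+\hat V_l)$. The same holds for $l=1$.

For $t<t^*$, the argument of Appendix E.1 applies with $c=0$, so no lower bound on $V_L$ is needed. For $t>t^*$, Appendix D.1 gives $V_l\le(1-\eta)U_l$ and $\hat V_l\le U_l$, so no sign changes. ∎

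## F Proof of Theorem 4

By the condition on $V_l/U_l$, the index $L$ is the one used in Appendix E.1, and $x_L\ge1+\eta$. So w.h.p. the output is $s$ before layer $L$, and Eqn. 11 gives $s^L=y$.

Continue the frozen network with $S=\operatorname{diag}(y)$, up to a depth $L'=O(\log n)$ with $H_{L'}\le1/n$. It agrees with the true network until the next sign change. For these layers,
$$\bar Q_lg=\frac{\langle\mathbf 1,g\rangle+\Gamma_l\langle y,g\rangle y}{1+\Gamma_l\langle\mathbf 1,y\rangle y},\qquad\Gamma_l=\frac{\lambda+\theta_l}{1+\lambda\theta_l}=\tanh(t_l+t^*),$$
and $\Gamma_l\in[\tau,1-\eta^2/2]$. Thus $Y^l=c_l+v_ly$ for $l>L$.

Put $H_l=U_l$ for $l<L$. Then $H_{l+1}\gtrsim\tau H_l$ for all $l$. As long as the nonconstant coefficients of the earlier $Y^k$ are $O(H_k)$, Lemmas 1 and 2 give
$$\|R^l\|_\infty=o(H_l),\qquad\max_{f\in\mathcal B}|\langle f,R^l\rangle|\le C\epsilon H_l.$$
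Eqn. 9 gives $v_{L+1}=(1+o(1))H_{L+1}$. For $l>L$,
$$v_{l+1}=\Gamma_{l+1}\big(v_l+O(\epsilon H_l)\big),\qquad c_{l+1}=c_l+O(\epsilon H_l).$$
Since $\epsilon L'=o(1)$, induction gives $v_l=(1+o(1))H_l$. Summing the increments of $c_l$, and putting $c=\langle\mathbf 1,\tilde X^{L'}\rangle$, we obtain
$$\tilde X^l=c+H_ly+o(H_l)\qquad(L<l\le L').$$

Lemma 3 applies to this $c$. The last two paragraphs of Appendix E.2 now apply with $(H_l,y)$ in place of $(U_l,s)$. They show that the output is $y$ until the first layer with $H_l<|c|$, and is constant from then on. W.h.p. $1/\omega_n<\sqrt n|c|<\omega_n$, which proves the theorem.

For Eqn. 3, let $\lambda$ and $t$ be fixed. For $l<L$,
$$U_{l+1}=\theta U_l\big(1+O(\rho^2+\rho x_l)\big).$$
Since $\rho^2L=O(1)$ and $\sum_{l<L}x_l=O(1)$, we have $U_l\asymp\theta^l$ for $l\le L$. The first bound of Eqn. 12 and the lower bound in Appendix E.1 then give $V_l\asymp\mu\lambda^l$. Hence $\mu(\lambda/\theta)^L\asymp1$ and $H_L\asymp\theta^L\asymp n^{-\beta/(2\alpha(t))}$, which gives Eqn. 3. ∎
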